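# A short proof of the approximation ratios for minimum power edge-cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a graph with non-negative edge costs, the **power of a node** is the cost of its most expensive edge, and the **power of the graph** is the total power of all nodes. The Min-Power Edge-Cover problem asks, for an undirected graph $G$ and a set $T$ of terminals, for a subgraph of least power in which no terminal is isolated. Calinescu, Kortsarz and Nutov obtained expected approximation ratio $1.41$ for this problem, and $73/60$ when $T$ is an independent set in $G$. We give a short proof of both bounds, with $5/4$ in place of $1.41$. The algorithm solves one linear program and samples stars from the solution, and the analysis counts the nodes whose power exceeds a threshold. A small change to the algorithm gives expected ratio $73/60<1.217$ for every terminal set. To our knowledge, the best previous ratio for general instances was $1.2785$, achieved by a deterministic algorithm.

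*Keywords:* Approximation algorithms; Randomized rounding; Minimum power; Edge-cover

## 1. Introduction

A station in a wireless network reaches all its neighbors with one transmission. Its energy consumption is therefore set by its most demanding link, and the other links add nothing to it. This leads to the following objective.

**Definition 1.1.** *Let $G=(V,E)$ be a graph with edge costs $c$, and let $F\subseteq E$. The **power** $p_F(v)$ of a node $v$ is the largest cost of an edge of $F$ at $v$, and is $0$ if $F$ has no edge at $v$. The power of $F$ is $p(F)=\sum_{v\in V}p_F(v)$.*

**Definition 1.2.** *Given a set $T\subseteq V$ of **terminals**, an edge set is a **$T$-cover** if each terminal is an end of one of its edges.*

> MIN-POWER EDGE-COVER
> Given $G$, $c$ and $T$, find a $T$-cover $F$ that minimizes $p(F)$.

Throughout, graphs are simple and undirected, and costs are non-negative rationals. We assume that no terminal is isolated in $G$, since otherwise there is no solution. Randomized algorithms may sample with given rational probabilities. We write $\mathsf{opt}$ for the optimal value, and $H_k=\sum_{i=1}^k 1/i$, with $H_0=0$.

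The problem is APX-hard [9]. Kortsarz and Nutov [10] gave ratio $3/2$, and Calinescu, Kortsarz and Nutov improved it in the main theorem of [3].

**Theorem 1.3** ([3])**.** *There is a randomized polynomial time algorithm for Min-Power Edge-Cover whose output has expected power at most $1.41\cdot\mathsf{opt}$, and at most $\frac{73}{60}\cdot\mathsf{opt}$ if $T$ is an independent set in $G$.*

The proof in [3] takes the better of two algorithms: the algorithm of [10], and iterative randomized rounding, which solves a new LP whenever the terminal set changes. The analysis follows a potential defined on the sorted edge costs of each star. It needs a submodularity lemma, an estimate of the expected drop of the potential, and a case analysis that balances the two algorithms.

Nutov, Kortsarz and Shalom [11] later obtained ratio $1.2785$ by a deterministic relative greedy algorithm. This gives an easier proof of the first part of Theorem 1.3. It does not give the second part, which they recover when all the edges at each non-terminal have the same cost. We know of no earlier proof of the whole theorem other than the original one.

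We prove both parts, with $5/4$ in place of $1.41$, by one algorithm and one counting argument. The idea is to fix a threshold $t$ and count the nodes of power more than $t$. The costs then disappear from the analysis. A star with $k\ge1$ edges above the threshold contributes $k+1$ to the LP, and at most $k+H_k$ or $k+\frac32$ to the expected count, per unit of its LP weight. The only case in which this loses more than $73/60$ is a single edge joining two terminals. Treating this case separately gives the following.

**Theorem 1.4.** *For arbitrary terminal sets, there is a randomized polynomial time algorithm for Min-Power Edge-Cover whose output has expected power at most $\frac{73}{60}\tau$, where $\tau\le\mathsf{opt}$ is the optimal value of the star LP of Section 2.*

In particular, the star LP has integrality gap at most $73/60$. The authors of [3, Section 6] expected this gap to be below $3/2$, and suggested that solving the LP once might suffice.

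Several of our ingredients come from earlier work. The LP is that of [3, Section 6], with redundant stars omitted. The sampling rule and its harmonic bound (Lemma 2.2) are known for Set Cover; see Young [12] and the appendix of Gupta, Lee and Li [8]. The rule is equivalent to the exponential clocks of Buchbinder, Naor and Schwartz [1]. Similar harmonic bounds underlie iterative randomized rounding for Steiner trees [2, 4] and for minimum power problems [5, 3]. Inequality (2) below is also the source of the ratio $73/60$ for quasi-bipartite Steiner tree instances [6, 2, 4]. The observation that a terminal must pay for its cheapest edge anyway, so that adding this edge costs extra only at the other end, is central in [11]. Our contribution is to combine these ingredients one threshold at a time. The only result that we use without proof is the standard ellipsoid method theorem quoted in Lemma 2.1.

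Section 2 gives the LP and the algorithm, and derives Theorem 1.3 from a bound for a single threshold (Lemma 2.3). That bound is proved in Section 3. Section 4, which is not needed for Theorem 1.3, proves Theorem 1.4.

## 2. A rounding algorithm for Min-Power Edge-Cover (Theorem 1.3)

In this paper a **star** $R$ consists of a **center** $r\in V$ and a non-empty set of edges of $G$ from $r$ to *terminals*, called the **leaves** of $R$. The center may or may not be a terminal. Let $T_R$ be the set of terminals among the nodes of $R$. The **star LP** has a variable for each star:

$$
\begin{array}{rll}
\tau=\min & \displaystyle\sum_R p(R)\,x_R & \\
\text{s.t.} & \displaystyle\sum_{R:\,v\in T_R}x_R\ge 1 & \forall v\in T\\
& x_R\ge 0 & \forall R
\end{array}
$$

**Lemma 2.1.** *We have $\tau\le\mathsf{opt}$. An optimal solution $x$, given as the list of its non-zero entries, can be computed in polynomial time.*

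*Proof.* Take an optimal $T$-cover that is inclusion-minimal. Each of its edges has an end that is a terminal of degree one, as otherwise the edge could be removed. So the cover is a union of node-disjoint stars, and these give an LP solution of value $\mathsf{opt}$.

The dual LP maximizes $\sum_{v\in T}y_v$ subject to $y\ge0$ and $\sum_{v\in T_R}y_v\le p(R)$ for all stars $R$. We use the following fact [7, Lemma 6.5.15]: if an LP has a finite optimum, and its inequalities each have polynomial encoding length and can be separated in polynomial time, then an optimal solution to its dual, with polynomial size support, can be found in polynomial time. So it suffices to separate the star inequalities for a given $y\ge0$.

Try every choice of the center $r$ and of a most expensive edge $ru$ of $R$. Given this choice, $p(R)$ equals $c(ru)$ plus the total cost of the edges of $R$. Hence $\sum_{v\in T_R}y_v-p(R)$ is maximized by adding to $ru$ every other edge $rv$ with $v\in T$ and $c(rv)\le\min\{c(ru),y_v\}$. $\square$

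For each terminal $v$, fix a cheapest edge $e_v$ of $G$ at $v$.

---

**Algorithm 1:** STAR-ROUNDING$(G,c,T)$

1. Compute an optimal solution $x$ to the star LP. Set $F\leftarrow\emptyset$ and $U\leftarrow T$.
2. While $U\ne\emptyset$:
   - Among the stars $R$ with $T_R\cap U\neq\emptyset$, draw one with probability proportional to $x_R$. Let $r$ be its center.
   - **(a)** If $R$ has a leaf in $U$, add to $F$ the edge $rv$ for every leaf $v\in U$ of $R$.
   - **(b)** Otherwise $T_R\cap U=\{r\}$; add $e_r$ to $F$.
   - Set $U\leftarrow U\setminus T_R$.
3. Return $F$.

---

We say that the drawn star $R$ **owns** the terminals that it removes from $U$. Each iteration removes at least one terminal, and covers all the terminals that it removes. So the algorithm returns a $T$-cover after at most $|T|$ iterations, and every terminal has exactly one owner. No star is drawn twice.

**Lemma 2.2** (cf. [12, 8])**.** *For any star $R$ and any $A\subseteq T_R$, the probability that $R$ owns at least one terminal of $A$ is at most $H_{|A|}\,x_R$.*

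*Proof.* We prove the bound for the loop started from any set $U$ with $A\subseteq U\subseteq T$, by induction on $|U|$. It is trivial for $A=\emptyset$, so let $k=|A|\ge1$.

Let $Z$ be the total $x$-value of the stars that meet $U$. Let $S$ be the first star drawn, and let $j=|A\cap T_S|$. By its LP constraint, each terminal of $A$ lies in $T_S$ with probability at least $1/Z$, so $\mathbb E[j]\ge k/Z$. If $R$ owns a terminal of $A$, then either $S=R$, or $R$ later comes to own a terminal of $A\setminus T_S$. By the induction hypothesis, and since $H_{k-j}\le H_k-j/k$, this has probability at most

$$
\frac{x_R}{Z}+x_R\,\mathbb E[H_{k-j}]\ \le\ x_R\left(\frac1Z+H_k-\frac{\mathbb E[j]}{k}\right)\ \le\ H_k\,x_R\ . \qquad\square
$$

For an edge set $J$ and $t\ge0$, let $n_t(J)$ be the number of nodes $v$ with $p_J(v)>t$. Then

$$
p(J)=\int_0^\infty n_t(J)\,dt\ . \tag{1}
$$

The following lemma is proved in the next section.

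**Lemma 2.3.** *Let $\rho=73/60$ if $T$ is an independent set in $G$, and $\rho=5/4$ otherwise. For every $t\ge0$, the output $F$ of Algorithm 1 satisfies*
$$\mathbb E[n_t(F)]\le\rho\sum_R n_t(R)\,x_R\ .$$

Integrating over $t$, and using (1) and Lemma 2.1, we get

$$
\mathbb E[p(F)]\le\rho\sum_R p(R)\,x_R=\rho\,\tau\le\rho\cdot\mathsf{opt}\ .
$$

Since $5/4<1.41$, Theorem 1.3 follows.

## 3. Proof of Lemma 2.3

Fix $t\ge0$ and call an edge **heavy** if its cost exceeds $t$. Thus $n_t(J)$ is the number of nodes incident to heavy edges of $J$. A leaf of a star is **heavy** if its edge in that star is heavy. A node is **forced** if it is a terminal and all its edges in $G$ are heavy.

We let each star $R$, with center $r$, pay one unit for each of the following nodes:

- **(i)** every heavy leaf that $R$ owns;
- **(ii)** if $r$ is not forced: the node $r$, provided that $R$ owns a heavy leaf;
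- **(iii)** if $r$ is forced: the node $r$, provided that $R$ owns $r$; and the other end of $e_r$, provided that $R$ owns $r$ and no leaf.

Let $b_R$ be the total payment of $R$. We claim that $n_t(F)\le\sum_R b_R$.

Note first that every forced node is paid for by its owner, under (i) if it is a leaf of the owner, and under (iii) if it is the center. Now consider a heavy edge added to $F$ when $R$ was drawn. If it is an edge $rv$ added in step (a), then $v$ is paid for under (i), and $r$ is either forced or paid for under (ii). If it is the edge $e_r$ added in step (b), then $r$ is forced, because its cheapest edge is heavy, and both ends are paid for under (iii). This proves the claim.

It remains to show that $\mathbb E[b_R]\le\rho\,n_t(R)\,x_R$ for every star $R$. Let $k$ be the number of heavy leaves of $R$. If $k=0$ then $r$ is not forced and $b_R=0$. So assume that $k\ge1$, in which case $n_t(R)=k+1$.

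### 3.1. The case when $r$ is not forced

Apply Lemma 2.2 to each heavy leaf separately to bound (i), and to the set of all heavy leaves to bound (ii). This gives $\mathbb E[b_R]\le(k+H_k)\,x_R$, which suffices because

$$
k+H_k\le\tfrac{73}{60}(k+1)\qquad\text{for all }k\ge1\ . \tag{2}
$$

Indeed, (2) says that $60(H_k-1)\le13(k+1)$. For $k=1,2,3,4$ this reads $0\le26$, $30\le39$, $50\le52$ and $65\le65$. Each further increment of $k$ adds at most $12$ to the left side and $13$ to the right side.

### 3.2. The case when $r$ is forced

Here $r$ is a terminal adjacent to a terminal, so $T$ is not independent and $\rho=5/4$.

Fix a heavy leaf $v$. The events "$R$ owns $v$" and "$R$ owns $r$ and no leaf" are disjoint, and each implies that $R$ owns a terminal of $\{r,v\}$. By Lemma 2.2, the two corresponding payments have total expectation at most $H_2\,x_R=\frac32x_R$. The payments for $r$ and for the other $k-1$ heavy leaves have expectation at most $x_R$ each. Hence

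$$
\mathbb E[b_R]\le\left(k+\tfrac32\right)x_R\le\tfrac54(k+1)\,x_R\ . \tag{3}
$$

This proves Lemma 2.3, and with it Theorem 1.3.

## 4. Ratio 73/60 for arbitrary terminal sets (Theorem 1.4)

Call a star a **pair** if it is a single edge between two terminals. If the center of a star is forced then all its leaves are heavy, so in (3) we have $k\ge2$ unless $R$ is a pair. Since $\frac32\le H_k$ for $k\ge2$, Section 3 shows that every star other than a pair satisfies

$$
\mathbb E[b_R]\le\tfrac{73}{60}\,n_t(R)\,x_R\ . \tag{4}
$$

To get (4) for pairs too, we make two changes in Algorithm 1.

- Before the loop, arrange that every pair with $x_R>0$, with center $r$ and leaf $v$, has $c(e_r)\le c(e_v)$. To do so, move the $x$-value of each violating pair to the pair with center and leaf exchanged, which has the same terminals and the same power.
- When step (b) is reached with a pair $R$, toss an independent coin. With probability $1/3$ add the edge $rv$ of $R$ instead of $e_r$. In this event we say that $R$ **switches**.

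The output is still a $T$-cover. The coins do not affect $U$, so Lemma 2.2 still holds.

Fix $t\ge0$. We keep the payments of Section 3, except when a pair switches. Such a pair makes no payment for the other end of $e_r$, and if $rv$ is heavy and $r$ is not forced, it pays for both $r$ and $v$.

Forced nodes are still paid for by their owners. If a pair with a forced center $r$ switches, then $v$ is also forced, since $c(e_v)\ge c(e_r)>t$. So both ends of every heavy edge added by a switch are paid for, and $n_t(F)\le\sum_Rb_R$ remains true.

A pair whose edge is not heavy pays nothing. Let $R$ be a pair whose edge is heavy, so that $n_t(R)=2$, and let

$$
\alpha=\Pr[R\text{ owns }v]\ ,\qquad \beta=\Pr[R\text{ owns }r\text{ but not }v]\ .
$$

Then $R$ switches with probability $\beta/3$. By Lemma 2.2, $\alpha\le x_R$ and $\alpha+\beta\le\frac32x_R$. If $r$ is forced, then

$$
\mathbb E[b_R]\le x_R+\alpha+\tfrac23\beta=x_R+\tfrac13\alpha+\tfrac23(\alpha+\beta)\le\tfrac73x_R\ .
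$$

If $r$ is not forced, then

$$
\mathbb E[b_R]=2\alpha+\tfrac23\beta=\tfrac43\alpha+\tfrac23(\alpha+\beta)\le\tfrac73x_R\ .
$$

As $\frac73<2\cdot\frac{73}{60}$, inequality (4) now holds for all stars. Summing over the stars and integrating over $t$ gives $\mathbb E[p(F)]\le\frac{73}{60}\tau$. This proves Theorem 1.4.
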